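# The Price of Skepticism: Selective Broadcasting in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-agent bandit model of Chakraborty, Chua, Das and Juba, in which an agent can give up a pull to broadcast its last reward. A broadcast is always true, but the listener may not know the rule that selected it. We ask how small a team's regret can be if every member must keep subpolynomial regret whatever its teammates withhold. When agents can see which arms the others pull, we determine the optimal constant in front of $\ln T$ exactly. It is attained by broadcasting only sufficiently bad news. When pulls are hidden, an agent can also check on a teammate by secretly duplicating its pull. We then determine the constant within a factor of two, and exactly in the limit of large teams. With unit variance and broadcast cost $c$, an arm with small gap $\Delta$ contributes asymptotically $c/(\Delta^2\ln(1/\Delta))$ to the constant of a large team, in place of the Lai–Robbins value $2/\Delta$.

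**Keywords:** multi-armed bandits, ad hoc teamwork, costly communication, selective disclosure

## 1 Introduction

Ad hoc teamwork [16] requires agents to benefit from teammates whose strategies they cannot take for granted. Chakraborty et al. [3] proposed a multi-armed bandit (MAB) model of this problem. In every epoch, an agent either pulls an arm or broadcasts the reward it has just seen, and agents that pull the same arm together receive the same reward. Their agents use a value-of-information rule to decide what to broadcast, and average the broadcasts in a public table.

That rule depends on the reward itself, so the table holds a selected sample. An unfamiliar teammate may select by a different rule. Without ever lying, it could make the best arm look poor by announcing only its worst rewards. Ignoring all broadcasts is safe, but then each of the $m$ agents pays the full cost of exploration. This raises the question that we address: *how well can a team do if its members believe what is broadcast, but assume nothing about why it was broadcast?*

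We call a protocol robust if each agent that follows it has subpolynomial regret against all truthful behavior of the others. Among robust protocols, we minimize the team's regret when everyone does follow the protocol. The result is a Lai–Robbins-type constant in which exploration and communication both appear at leading order.

If pulls are visible, we find this constant in closed form, up to the choice of one threshold (Theorem 1). The agents take turns sampling a doubtful arm and broadcast a reward only if it falls below the threshold. Neither silence nor full disclosure is ever optimal.

If pulls are hidden, duplicate pulls become useful. They reveal no new sample, but they can expose a false account of an old one. We determine the constant within a factor of two for all parameters (Theorem 2), and sharply in three small-gap regimes (Theorem 3). As the team grows, the constant passes from $2/\Delta$, through the gap-free value $\sqrt{2\pi}\,m$, to $c/(\Delta^2\ln(1/\Delta))$.

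### 1.1 Related Work

Teams that trust one another are well understood. Wang et al. [18] attain the centralized Lai–Robbins constant [8] with bounded expected communication for Bernoulli rewards. Madhushani and Leonard [12] reduce communication by sharing only exploratory samples. Both rely on the senders following the prescribed rule. Vial et al. [17] allow malicious agents, assume independent rewards, and require some honest agent to be responsible for the best arm. Awerbuch and Kleinberg [1] treat dishonest agents in nonstochastic bandits. Shi [15] studies verified observations under a corruption budget, and Barnea et al. [2] study incentives to share verifiable rewards. In our problem all teammates may deviate together, without a budget. We know of no earlier regret characterization under this requirement.

Several of our ingredients have precedents. Reading silence skeptically comes from the theory of disclosure [5, 13]. Censoring by likelihood ratio is classical for trusted sensors [14]. Zhang et al. [19] study testing from strategically selected samples, and Ma et al. [11] study estimation under reward-dependent missingness. Our clipped likelihood ratio is of the type introduced by Huber [6]. We also borrow the pattern of a pilot phase with a fallback [9], signaling through timing [7], and the change-of-measure method [8, 4].

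## 2 Formal Problem Description

There are $n\ge2$ arms, $m\ge 2$ agents and a known horizon $T$. The rewards $r_{i,t}\sim\mathcal N(\mu_i,\sigma^2)$ are independent across arms and epochs, with unknown means in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$. We rescale so that the known $\sigma$ equals 1.

In epoch $t$, an agent either pulls an arm $i$ and receives $r_{i,t}$, or broadcasts the arm and reward of the pull it made in epoch $t-1$. Everyone can use that message from epoch $t+1$ on. In the original model pulls are *hidden*. We also consider *visible* pulls, where each agent's choice of arm, but not its reward, is revealed at the end of the epoch.

Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. A broadcast has opportunity cost $c=\mu^*$, so the regret of agent $j$ is
$$R_j=\mathbb E\Big[\sum_i\Delta_i\,\#\{\text{pulls of }i\text{ by }j\}+\mu^*\,\#\{\text{broadcasts by }j\}\Big].$$

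A *protocol* gives each agent, for each $T$, a policy depending on its observations and a random seed. We write $R(T)=\sum_jR_j$ for the team's regret when all agents follow it.

A *coalition against $j$* replaces the other $m-1$ agents by an arbitrary joint strategy. It may know the means, the protocol, its members' seeds and the entire reward table, and it observes whatever is public. It must be truthful: each of its broadcasts in epoch $t+1$ has the form $(i,r_{i,t})$.

**Definition 1.** A protocol is *robust* if, for every agent $j$, every mean vector and every $\alpha>0$, the supremum of $R_j$ over coalitions against $j$ is $o(T^\alpha)$.

The agents may therefore agree on roles, but no agent's safety may depend on the others keeping them. Our lower bounds use only coalitions whose members obey the rules of the game and pool what they have seen. They hold even if broadcasts identify their senders.

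An instance is *regular* if its best arm is unique and $\mu^*<\mu_{\max}$. For a gap $\Delta>0$, let $P=\mathcal N(0,1)$ and $Q=\mathcal N(\Delta,1)$, with densities $p$ and $q$, and put
$$K=\Delta^2/2,\qquad L(x)=p(x)/q(x)=\exp(K-\Delta x).$$
After centering, $P$ is the law of a suboptimal arm and $Q$ is the alternative that must be ruled out. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 3 Robust Multi-Agent MAB With Visible Pulls

Suppose that a sample is broadcast when it is at most $z=\Phi^{-1}(b)$, so that $b$ is the broadcast rate under $P$. The Kullback–Leibler divergence between what a listener hears under $P$ and under $Q$ is
$$I(b)=Kb+\Delta\phi(z)+(1-b)\ln\frac{1-b}{\Phi(\Delta-z)},\tag{1}$$
with $I(0)=0$ and $I(1)=K$. Define
$$C_{\rm vis}(\Delta,c)=\min_{0\le b\le1}\frac{m(\Delta+cb)}{K+(m-1)I(b)}.\tag{2}$$

**Theorem 1.** *Suppose that pulls are visible.*

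*(a) On every regular instance, every robust protocol satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\sum_{i:\Delta_i>0}C_{\rm vis}(\Delta_i,\mu^*).$$

*(b) There is a deterministic protocol for which $R(T)/\ln T$ converges to this sum on every regular instance. It has $R_j=O(\ln T)$ on every instance, uniformly over coalitions.*

*(c) For all $m\ge2$ and $\Delta,c>0$, every minimizer in (2) lies strictly between 0 and 1.*

The protocol never looks at other agents' pulls. Moreover, a coalition that knows the reward table can compute the pulls of a deterministic agent. Theorem 1 therefore also gives the exact constant for deterministic protocols with hidden pulls. Complete proofs of all three theorems are in the appendix.

*Proof sketch.* Each agent needs $\ln T$ nats of evidence against each suboptimal arm. A sample costs the team $\Delta+cb$ and gives $K$ nats to the agent that draws it. It gives $I(b)$ nats to each listener, provided that the listener can safely use the censored likelihood ratio. With a lower threshold it can, because withholding a low reward only reduces that ratio.

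For the converse, we make the arm optimal and let the teammates run the protocol on forged rewards. They forge only values that the protocol would not ask them to broadcast, so they remain truthful. This limits a listener to $I(b)$ nats per sample, however much is encoded in the timing of messages. $\square$

## 4 Robust MAB With Hidden Pulls and Audits

With hidden pulls, the sampling agent can describe its unbroadcast rewards through the timing of a few messages. Such a description can be false. A listener can test it by having secretly pulled the same arm with probability $a$, which we call an *audit*.

For a Borel set $A$ of values that trigger a broadcast, let $\xi=1$ on $A$ and $\xi=a$ elsewhere. Thus $\xi(x)$ is the probability that the listener sees $x$. Define
$$J(a,A)=\inf_g\ \mathbb E_P\Big[\ln\frac pg+\xi\ln^+\frac gq\Big],\tag{3}$$
where $g$ ranges over probability densities and $\ln^+=\max(\ln,0)$. The density $g$ describes the forged rewards, and the second term charges for the risk of being caught.

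Write $J(a,b)$ for the value at $A=(-\infty,\Phi^{-1}(b)]$. We will see that $J(0,b)=I(b)$. Put
$$\Gamma(a,b)=\frac{m\big[\Delta(1+(m-1)a)+cb\big]}{K+(m-1)J(a,b)},\qquad C^+(\Delta,c)=\inf_{a,b\in[0,1]}\Gamma(a,b).$$
Call a nonnegative triple $(\alpha_0,\alpha_1,\alpha_2)$ *feasible* if $J(a,b)\le\alpha_0+\alpha_1a+\alpha_2b$ on $[0,1]^2$, and put
$$C^-(\Delta,c)=\sup_{\text{feasible}}\ \min\Big\{\frac{\Delta}{\alpha_0+\alpha_1/m},\ \frac c{\alpha_2}\Big\}.$$

**Theorem 2.** *Suppose that pulls are hidden.*

*(a) On every regular instance, every robust protocol satisfies*
$$\liminf_{T\to\infty} \frac{R(T)}{\ln T}\ge\sum_{i:\Delta_i>0}C^-(\Delta_i,\mu^*).$$

*(b) There is a protocol that satisfies, on every regular instance,*
$$\limsup_{T\to\infty} \frac{R(T)}{\ln T}\le\sum_{i:\Delta_i>0}C^+(\Delta_i,\mu^*).$$
*It has $R_j=O(\ln T)$ on every instance, uniformly over coalitions.*

*(c) For all parameters, $C^-\le C^+\le(2-1/m)\,C^-$.*

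We now describe the protocol. Restricting it to $a=0$ gives the protocol of Theorem 1.

Call $(a,A)$ *degenerate* if $a=1$ or $P(A)=1$. Otherwise, let $\lambda>0$ solve
$$\mathbb E_Q(\lambda-L)^+=\mathbb E_Q\big((1-\xi)L-\lambda\big)^+,\tag{4}$$
and define
$$v=\max(L,\lambda),\qquad u=\min\big(v,\lambda/(1-a)\big).$$
Let $H=\ln T$ and $\eta=1/\lceil H^{1/8}\rceil$. To *fall back* means to run UCB from scratch, alone and silently. This has expected regret $O(H)$ on every instance [10, Theorem 7.1].

**Pilot phase.** All agents pull each arm together $\lceil H^{3/4}\rceil$ times. Let $k$ be the empirically best arm, and for $i\ne k$ let $\nu_i$ be the empirical mean of arm $i$ plus $\eta$. All agents then pull $k$ another $\lceil H^2\rceil$ times. Let $\theta$ be the mean of these new rewards minus $\eta$, and set $D_i=\theta-\nu_i$. Because rewards are common, all agents compute the same numbers.

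If $\theta\le0$ or some $D_i<\sqrt{6m\eta}$, everyone falls back. Otherwise, the next three steps are carried out for each $i\ne k$, with all quantities evaluated at gap $D_i$ and cost $\theta$. An agent with no other duty pulls $k$.

**Trials.** Choose $(a,b)$ to minimize $\Gamma$ on the grid $\{0,\eta,\dots,1\}^2$, and let $A=(-\infty,\Phi^{-1}(b)]$. Put
$$F_i=\frac{K+(m-1)J(a,b)}m\ge3\eta,\qquad s_i=m\Big\lceil\frac{H}{m(F_i-2\eta)}\Big\rceil.$$
There are $s_i$ trials of two epochs each, and the role of *scout* rotates. In the first epoch the scout pulls $i$, and each other agent also pulls $i$ with probability $a$, using a fresh private coin. Let $x$ be the reward minus $\nu_i$. In the second epoch, the scout broadcasts if $x\in A$.

**Reports.** In the nondegenerate case, the report of a trial is
$$\rho(x)=\big\lfloor\eta^{-1}\ln(u(x)/\lambda)\big\rfloor\in\big\{0,\dots,\big\lfloor-\eta^{-1}\ln(1-a)\big\rfloor\big\}.$$
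If $a=0$, it is always 0 and need not be sent. Otherwise, after the trials, each scout writes its reports in a fixed-length binary code and cuts the string into blocks of $\lceil H^{1/4}\rceil$ bits. Each block gets its own window of $2^{\lceil H^{1/4}\rceil}$ two-epoch slots. The scout conveys the block by broadcasting a reward of arm $k$ in the corresponding slot.

**Scoring.** In the degenerate case, agent $j$ scores a trial as $L(x)$ if it saw or heard $x$, and as 0 otherwise. In the nondegenerate case, with received report $\rho'$, it uses the first applicable row below.

| Situation | Score |
|---|---|
| $j$ was the scout | $L(x)$ |
| The reward was broadcast and $x\in A$ | $v(x)$ |
| $j$ did not audit | $\lambda\exp(\eta\rho')$ |
| $j$ audited and $\rho'=\rho(x)$ | $v(x)$ |
| $j$ audited and $\rho'\ne\rho(x)$ | $0$ |

Agent $j$ *rejects* arm $i$ if all reports are well formed and in range, and the product of its scores is at least $T$.

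**Final decision.** Each agent completes the whole schedule regardless of what it hears. If it has rejected every $i\ne k$, it pulls $k$ for the remaining epochs. Otherwise it falls back.

*Proof sketch.* A false report earns at most $\lambda/(1-a)$ and survives with probability $1-a$, while a true one earns at least $\lambda$. Lying therefore cannot raise the expected score. Equation (4) makes that expectation at most 1 under $Q$, and under $P$ the expected logarithm is at least $J(a,b)-\eta$. The reports need only $o(\ln T)$ broadcasts. For the converse, we forge with the minimizer of (3) and target the agent that pulls the arm least. $\square$

## 5 Evaluation of the Regret Constants

We first evaluate (2) at parameters used in the experiments of [3], with 40 arms and 1000 agents. After rescaling, the second-best arm has $\Delta\approx0.244$ and $c=10$. Silence gives the constant $2m/\Delta\approx8200$, and broadcasting every sample gives about 345. The optimum is about 117, obtained by broadcasting the lowest 5–6% of rewards. The Lai–Robbins constant is $2/\Delta\approx8.2$.

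The next theorem describes the constants in general. We write $f\sim g$ when $f/g\to1$.

**Theorem 3.** *(a) For fixed $\Delta$ and $c$, as $m\to\infty$, the constants $C_{\rm vis}$, $C^-$ and $C^+$ all converge to*
$$C_\infty=\inf_{0<b\le1}\frac{\Delta+cb}{I(b)}.$$

*(b) Fix $c$, let $\Delta\to0$, and let $m\ge2$ depend arbitrarily on $\Delta$. With $W=c/(\Delta^2\ln(1/\Delta))$,*
$$C_{\rm vis}\sim\min\{2m/\Delta,\ W\},$$
$$C^-\sim C^+\sim\begin{cases}2/\Delta&\text{if }m\Delta\to0,\\ \min\{\sqrt{2\pi}\,m,\ W\}&\text{if }m\Delta\to\infty.\end{cases}$$

With hidden pulls and small gaps, a small team thus loses almost nothing by being skeptical. A team of intermediate size pays $\sqrt{2\pi}\ln T$ per agent for audits, regardless of the gap. A large team does better to pay for public evidence, and hiding pulls no longer helps.

*Proof sketch.* An occasional audit is worth about $\Delta/\sqrt{2\pi}$ nats, far more than the $\Delta^2/2$ of a fresh sample, but it serves one agent. A broadcast from about $\sqrt{2\ln(1/\Delta)}$ standard deviations below the mean is worth about $\Delta^2\ln(1/\Delta)$ nats to everyone. Waiting for much more extreme samples costs too many pulls. $\square$

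## 6 Conclusion

We have quantified what a team pays when its members accept each other's observations but not each other's selection rules. The answer is exact for visible pulls and for deterministic protocols.

For randomized protocols with hidden pulls, a factor of at most two remains outside the limits of Theorem 3. Closing it, in particular when $m\Delta$ is of constant order, is open. All our bounds take $T\to\infty$ first, and the protocol's lower-order terms decay slowly, so finite-horizon guarantees are another natural next step.

## Appendix: Proofs of Theorems 1–3

### A.1 A Single Trial

The integrand in (3) equals $(1-\xi)\ln(p/g)+\xi\ln(p/\min(g,q))$. Hence $0\le J\le K$, where the upper bound uses $g=q$. In the degenerate case, $g=q$ is optimal and $J=K$.

**Lemma 1.** *For nondegenerate $(a,A)$:*

*(i) Equation (4) has a unique solution, and $(1-a)(1-P(A))/2\le\lambda\le1$.*

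*(ii) The infimum in (3) is attained by a density with $g\le q$ on $A$, and*
$$J(a,A)=\mathbb E_P[(1-\xi)\ln u+\xi\ln v].$$

*(iii) The function $w=(1-\xi)u+\xi v$ satisfies $w\ge\lambda$ and $\mathbb E_Qw=1$.*

*In all cases:*

*(iv) $J(a,A)\le J(a,P(A))$.*

*(v) $J(a,b)$ is nondecreasing in $a$ and $b$. Its values at gaps $\Delta$ and $D$ differ by at most $|\Delta-D|(1+\Delta+D)$.*

**Proof.** Both sides of (4) are continuous in $\lambda$. The left side increases strictly from 0 and is at most $\lambda$. The right side is nonincreasing and is at least $(1-a)(1-P(A))-\lambda$. At $\lambda=1$, the left side equals $\mathbb E_Q(L-1)^+$, which is at least the right side. This proves (i).

For any $\lambda,\ell>0$ and $\xi\in[0,1]$, let
$$h_\lambda(\ell,\xi)=\min_{\gamma>0}\big\{\ln(\ell/\gamma)+\xi\ln^+\gamma+\lambda\gamma/\ell-\lambda\big\}.$$
The expression is convex in $\gamma$. Differentiating on either side of 1 gives the minimizer
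$$\gamma=\min\Big\{\frac\ell\lambda,\max\Big\{1,\frac{(1-\xi)\ell}\lambda\Big\}\Big\}=1-\frac{(\lambda-\ell)^+}\lambda+\frac{((1-\xi)\ell-\lambda)^+}\lambda.\tag{5}$$
Every density $g$ has $\mathbb E_P[(g/q)/L]=1$, so
$$J(a,A)\ge\mathbb E_P\,h_\lambda(L,\xi)\qquad\text{for every }\lambda>0.\tag{6}$$
When $\lambda$ solves (4), formula (5) with $\ell=L$ makes $g=q\gamma$ a density, and equality holds in (6). We have $\gamma\le1$ on $A$, $L/\gamma=u$ off $A$, and $L/\min(\gamma,1)=v$ everywhere. This proves (ii).

In each of the three ranges of (5), $w=L+\lambda(1-\gamma)$. Since $\mathbb E_Q\gamma=1$ and $u,v\ge\lambda$, this proves (iii).

Part (iv) is immediate in the degenerate case. Otherwise, substituting (5) gives
$$\partial_\xi h_\lambda(\ell,\xi)=\ln^+\big((1-\xi)\ell/\lambda\big).$$
Thus $h_\lambda(L(x),1)-h_\lambda(L(x),a)$ is nonincreasing in $x$. Replacing $A$ by the lower half-line of equal $P$-measure therefore cannot decrease the right side of (6). Take the $\lambda$ that gives equality for $A$, and apply (6) to the half-line.

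The monotonicity in (v) follows from (3). For the last claim, write $g=pf$. The objective becomes $\mathbb E_P[-\ln f+\xi(\ln f+\ln L)^+]$, subject to $\mathbb E_Pf=1$. The gap enters only through $\ln L(x)$, which changes by at most $|\Delta-D|(|x|+(\Delta+D)/2)$. $\square$

For $a=0$ and $A=(-\infty,z]$, the number $\lambda=P(A^c)/Q(A^c)$ is at most $L(z)$, and so it solves (4). Then $u\equiv\lambda$, and $v=L$ on $A$. Hence
$$J(0,b)=\mathbb E_P[\ln L;A]+(1-b)\ln\lambda=I(b).$$
Let $\psi(y)=y-1+\exp(-y)\ge0$. Since $\mathbb E_P[1/L;A]+(1-b)/\lambda=1$, we can also write
$$I(b)=\mathbb E_P[\psi(\ln L);A]+(1-b)\psi(\ln\lambda).\tag{7}$$

### A.2 Lower Bounds

Fix a robust protocol, a regular instance $\mu$ and a suboptimal arm $i$. Choose $D>\Delta_i$ with $\mu_i+D\le\mu_{\max}$, and obtain $\mu'$ by raising the mean of arm $i$ by $D$. We evaluate $Q,K,I,J$ at gap $D$. We measure rewards of arm $i$ relative to $\mu_i$, so that their laws under $\mu$ and $\mu'$ are $P$ and $Q$.

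Let $\mathbb P$ and $\mathbb E$ refer to the run in which everyone follows the protocol on $\mu$. Let $N_j$ be the expected number of pulls of $i$ by agent $j$, and $B_j$ its expected number of broadcasts about $i$. Put $N=\sum_jN_j$ and $B=\sum_jB_j$. Arm $i$ contributes $\Delta_iN+cB$ to $R(T)$, and contributions of different arms add.

Fix $j$. Let $\mathcal G_t$ be generated by the teammates' seeds, their rewards before epoch $t$, and all broadcasts through epoch $t$. If pulls are visible, include $j$'s actions through epoch $t$. Define:

- $S_t$, the indicator that some teammate pulls $i$ in epoch $t$;
- $Z_t$, the indicator that $j$ does, and $a_t=\mathbb E[Z_t\mid\mathcal G_t]$;
- $A_t$, the set of values of that reward which would make some teammate broadcast it in epoch $t+1$, and $b_t=P(A_t)$.

Both $S_t$ and $A_t$ are determined by $\mathcal G_t$. The new reward is independent of $(\mathcal G_t,Z_t)$, so
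$$\mathbb E\sum_tS_tb_t\le B-B_j.\tag{8}$$

**Lemma 2.** *For every $j$,*
$$\mathbb E\sum_t\big[S_tJ(a_t,b_t)+(1-S_t)Z_tK\big]\ge(1-o(1))H.$$

**Proof.** We construct a coalition against $j$ on $\mu'$. Its members follow their policies, but on *perceived* rewards. Regard the policies and $a_t$ as fixed measurable functions of the perceived history, extended arbitrarily to histories that do not arise under $\mathbb P$. The policies then determine $A_t$ on every history.

Rewards of other arms are perceived correctly. Suppose that $S_t=1$ and the real reward is $X\sim Q$. Let $g$ be the minimizer for $(a_t,A_t)$ given by (5), or $g=q$ in the degenerate case. With probability $\min(1,g(X)/q(X))$, set $Y=X$. Otherwise, draw $Y$ from the density proportional to $(g-q)^+$. All teammates that pulled $i$ perceive $Y$.

Then $Y$ has density $g$, and its subdensity on the event $Y=X$ is $\min(g,q)$. Since $g\le q$ on $A_t$, a forged value never lies in $A_t$ and is never broadcast. The coalition is therefore truthful.

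Let $\mathbb P'$ be the resulting law of the record consisting of all policy seeds and all perceived rewards, where $j$ perceives the real ones. This record determines every action and message. Given the past record, the divergence between $\mathbb P$ and $\mathbb P'$ in epoch $t$ is as follows.

| Who pulls $i$ | Divergence |
|---|---|
| Nobody | $0$ |
| Only $j$ | $K$ |
| Only teammates | $\mathbb E_P\ln(p/g)$ |
| Both $j$ and a teammate | $\mathbb E_P\ln(p/\min(g,q))$ |

The last row holds because the two perceived rewards always agree under $\mathbb P$.

On $\{S_t=1\}$, the conditional mean of this divergence given $\mathcal G_t$ is $\mathbb E_P[\ln(p/g)+a_t\ln^+(g/q)]$. This equals $J(a_t,A_t)$, because $g\le q$ on $A_t$. By the chain rule and Lemma 1(iv), the left side of the claim is at least $\mathrm{KL}(\mathbb P\|\mathbb P')$.

Let $E$ be the event that $j$ pulls the best arm of $\mu$ at least $T/2$ times. Under $\mu$, every other action has cost bounded away from zero. Under $\mu'$, each such pull costs $D-\Delta_i$. Robustness gives $\mathbb P(E)\to1$ and $\mathbb P'(E)\le T^{-1+o(1)}$. By data processing,
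$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2\ge(1-o(1))H.\qquad\square$$

**Proof of Theorem 1(a).** Here $a_t=Z_t$, so Lemma 2 gives
$$(1-o(1))H\le KN_j+\mathbb E\sum_tS_tI(b_t).$$
With $C=C_{\rm vis}(D,c)$, definition (2) implies
$$(m-1)I(b)\le(mD/C-K)+(mc/C)\,b.$$
Taking $b=0$ shows that the constant term is nonnegative. Now use (8) and $\mathbb E\sum_tS_t\le N-N_j$, and sum over $j$:
$$(1-o(1))mH\le KN+(mD/C-K)N+(mc/C)B=\frac mC(DN+cB).$$
Thus $\Delta_iN+cB\ge(1-o(1))(\Delta_i/D)\,CH$. By Lemma 1(v), $C_{\rm vis}$ is continuous in the gap. Let $D\downarrow\Delta_i$ and sum over arms. $\square$

**Proof of Theorem 2(a).** Take a triple that is feasible at gap $\Delta_i$, and fix $\varepsilon>0$. By Lemma 1(v), $(\alpha_0+\varepsilon,\alpha_1,\alpha_2)$ is feasible at every $D$ close enough to $\Delta_i$. In particular, $K=J(1,0)\le\alpha_0+\varepsilon+\alpha_1$. We also have
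$$\mathbb E\sum_t[S_t+(1-S_t)Z_t]\le N,\qquad\mathbb E\sum_t[S_ta_t+(1-S_t)Z_t]=N_j.$$
For each $T$, apply Lemma 2 and (8) to an agent with $N_j\le N/m$. This gives
$$(1-o(1))H\le(\alpha_0+\varepsilon+\alpha_1/m)N+\alpha_2B\le(\Delta_iN+cB)\max\Big\{\frac{\alpha_0+\varepsilon+\alpha_1/m}{\Delta_i},\frac{\alpha_2}c\Big\}.$$
Let $\varepsilon\downarrow0$, optimize the triple, and sum over arms. $\square$

### A.3 Upper Bounds

We prove Theorems 1(b) and 2(b) together. Constants may depend on $m$, $n$ and the instance, and $T$ is large.

**Wrong rejections are rare.** Fix $j$ and a coalition, and condition on the pilot phase. Suppose that an arm $i\ne k$ has $\mu_i\ge\theta$. In the degenerate case put $w=L$.

Condition further on the reward table and the coalition's randomness. The broadcasts of $j$ do not depend on its audit coins. With hidden pulls, all broadcasts before the final decision are therefore fixed, and the coins remain independent. With visible pulls, $a=0$ and there are no coins.

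Consider a nondegenerate trial in which $j$ is not the scout. If $x\in A$ is broadcast, the score is $v(x)=w(x)$. Otherwise, a correct report has mean score at most $(1-a)u(x)+av(x)\le w(x)$. An incorrect report in range has mean score at most $(1-a)\cdot\lambda/(1-a)\le w(x)$. In every other kind of trial, the score is at most $L(x)$. The conditional mean of the product is thus bounded by the corresponding product of values of $w$ and $L$.

The function $L$ is nonincreasing. So is $w=u+\xi(v-u)$, because $u$, $\xi$ and $v-u=(L-\lambda/(1-a))^+$ are all nonnegative and nonincreasing. Given the pilot, the values $x$ are independent with mean $\mu_i-\nu_i\ge D_i$. By Lemma 1(iii), each factor has expectation at most 1. Markov's inequality shows that $j$ rejects $i$ with probability at most $1/T$.

If $j$ commits to a suboptimal $k$, then either $\theta>\mu_k$, or it has rejected a best arm whose mean is at least $\theta$. The first event has probability at most $\exp(-\eta^2H^2/2)\le1/T$. Wrong commitments therefore contribute $O(1)$ regret.

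**The schedule is short.** We always have $s_i\le H/\eta+m$, and each report has $O(\ln H)$ bits. The whole schedule thus lasts $\exp(O(H^{1/4}))<T$ epochs.

Let $G$ be the event that all $n+1$ empirical means of the pilot phase are within $\eta$ of the corresponding true means. Then
$$\Pr(G^c)\le2(n+1)\exp(-\eta^2H^{3/4}/2)=\exp(-\Omega(H^{1/2})).$$
Hence $G^c$ contributes $o(1)$ to the regret of the schedule.

On $G$, the arm $k$ is a best arm, and
$$\mu^*-2\eta\le\theta\le\mu^*,\qquad\mu_i\le\nu_i\le\mu_i+2\eta,\qquad\Delta_i-4\eta\le D_i\le\Delta_i.$$
The pilot costs $O(H^{3/4})$. If the best arm is tied, some $D_i\le0$ and $j$ falls back. Otherwise $s_i=(1+o(1))H/F_i=\Theta(H)$, and the reports take $O(H^{3/4}\ln H)$ broadcasts. Including the fallback, $R_j=O(H)$ uniformly over coalitions.

**Cooperative runs succeed.** Suppose that everyone follows the protocol on a regular instance, and condition on a pilot outcome in $G$. Each $x$ now has mean in $[-2\eta,0]$.

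In a nondegenerate trial in which $j$ is not the scout, its mean log-score given $x$ is at least $\ln u+\xi\ln(v/u)-\eta$. This function of $x$ is nonincreasing, so its expectation is at least $J(a,b)-\eta$ by Lemma 1(ii). In every other trial the mean log-score is at least $K$. The total log-score for arm $i$ therefore has mean at least
$$s_i(F_i-\eta)\ge H+\eta s_i.$$

The log-scores of $j$ are independent. At a nondegenerate grid point, Lemma 1(i) gives $\eta^2/2\le\lambda\le1$. Each log-score is thus at most $|\ln L(x)|+\ln(2/\eta^2)$ in absolute value, and has variance $O(\ln^2H)$. By Chebyshev's inequality, $j$ fails to reject $i$ with probability $O(\ln^2H/(\eta^2H))=o(1)$. Fallbacks, including those on $G^c$, cost the team $o(H)$.

The scout broadcasts with probability at most $b+\eta$. The expected cost of the trials of arm $i$ is therefore at most
$$s_i\big[\Delta_i(1+(m-1)a)+\mu^*(b+\eta)\big]=(1+o(1))H\,\Gamma(a,b),$$
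where $\Gamma$ is evaluated at $(D_i,\theta)$.

Rounding any pair $(a,b)$ up to the grid does not decrease $J$, and it raises the numerator of $\Gamma$ by $O(\eta)$. By Lemma 1(v), replacing $(D_i,\theta)$ by $(\Delta_i,\mu^*)$ changes $\Gamma$ by a factor $1+o(1)$, uniformly in $(a,b)$. The cost is thus at most $(1+o(1))H\,C^+(\Delta_i,\mu^*)$. Under the restriction $a=0$, the same argument gives $C_{\rm vis}$. Summing over arms completes the proof. $\square$

### A.4 The Constants

**Proof of Theorem 1(c).** For $z<0$, we have $\ln L\ge\Delta|z|$ on $A$, so (7) gives
$$I(b)\ge b\,\psi(\Delta|z|).\tag{9}$$
Thus $I(b)/b\to\infty$ as $b\to0$, and a small positive $b$ beats $b=0$.

At the other end,
$$K-I(b)=\mathbb E_P[\ln(L/\lambda);A^c]\le(1-b)\ln(L(z)/\lambda).$$
As $z\to\infty$, the estimate $\Phi(-z)\sim\phi(z)/z$ gives $\lambda/L(z)\to1$. Hence $K-I(b)=o(1-b)$, while the numerator of (2) falls by $mc(1-b)$. So some $b<1$ beats $b=1$. $\square$

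**Proof of Theorem 2(c).** Every feasible triple has $K\le\alpha_0+\alpha_1$, and therefore
$$K+(m-1)J(a,b)\le m\big[(\alpha_0+\alpha_1/m)(1+(m-1)a)+\alpha_2b\big].$$
This gives $C^-\le C^+$. Conversely,
$$J(a,b)\le\frac{K+(m-1)J(a,b)}m\le\frac{\Delta+(m-1)\Delta a+cb}{C^+}.$$
The triple $(\Delta,(m-1)\Delta,c)/C^+$ is thus feasible, and it gives $C^-\ge C^+/(2-1/m)$. $\square$

**Proof of Theorem 3.** Since $I\le K$, we have $C^-\le C^+\le C_{\rm vis}\le C_\infty$.

For $b<1$, let $A=(-\infty,z]$, $\lambda=P(A^c)/Q(A^c)$ and $d=P(A)-Q(A)\le\Delta/\sqrt{2\pi}$. In (3), take $g=q$ on $A$ and $g=p/\lambda$ elsewhere. Using $(1-b)\ln(1/\lambda)\le d$, we obtain
$$J(a,b)\le I(b)+a\big(\mathbb E_P\ln^+L+d\big)\le I(b)+a\big(K+\Delta/\sqrt{2\pi}+d\big).\tag{10}$$
Since also $J(a,1)=I(1)$, the triple $(\Delta/C_\infty,\,K+\Delta,\,c/C_\infty)$ is feasible. Letting $m\to\infty$ proves (a).

*Lower bounds in (b).* Write $\Lambda=\ln(1/\Delta)$. If $b>1/\Lambda$, then $J\le K\le b\Delta^2\Lambda$.

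Suppose that $b\le1/\Lambda$. Then $z\to-\infty$ uniformly, and $d\le\Delta\phi(z)=o(\Delta)$. Let $V=\mathbb E_P[(\ln L)^2;A]$. Since $\ln L>0$ on $A$, the first term of (7) is at most $V/2$. Also,
$$d=\mathbb E_P[1-1/L;A]\le\mathbb E_P[\ln L;A]\le\sqrt{bV}.$$
As $1/\lambda=1+d/(1-b)$, the second term of (7) is at most $d^2/(2(1-b))\le bV$.

Now put $\tau=\sqrt{2\Lambda+2\ln\Lambda}$ and let $X\sim P$. Splitting $V$ at $-\tau$ gives
$$V/\Delta^2\le b(\tau+\Delta/2)^2+\mathbb E\big[(\Delta/2-X)^2;X<-\tau\big]\le(2+o(1))b\Lambda+\Delta,$$
because the tail term is $O(\tau\phi(\tau))=o(\Delta)$. Together with (10), we have shown that, uniformly on $[0,1]^2$,
$$J(a,b)\le\Delta^3+(1+o(1))\Big(\frac{a\Delta}{\sqrt{2\pi}}+b\Delta^2\Lambda\Big).$$
Consequently,
$$\frac1{C_{\rm vis}}\le(1+o(1))\max\Big\{\frac\Delta{2m}+\Delta^2,\frac1W\Big\},\qquad\frac1{C^-}\le(1+o(1))\max\Big\{\frac1{\sqrt{2\pi}\,m}+\Delta^2,\frac1W\Big\}.$$
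The terms $\Delta^2$ can be dropped, since $\Delta^2=o(1/W)$. Finally, the feasible triple $(K,0,0)$ gives $C^-\ge2/\Delta$.

*Upper bounds in (b).* Taking $b=0$ gives $C_{\rm vis}\le2m/\Delta$. Taking $b=\Delta\Lambda$ gives $z^2\sim2\Lambda$, so (9) yields $I(b)\ge(1-o(1))b\Delta^2\Lambda$. Hence $C_\infty\le(1+o(1))W$.

It remains to bound $J(a,0)$ from below for $0<a<1$. Let $\chi(x)$ be $x$ clipped to $[-\kappa,\kappa]$, where $\kappa=a/(2\Delta)$. Put $f=\frac12-\Delta\chi/a\in[0,1]$ and $\omega=1-af$. For every density $g$,
$$\mathbb E_P\Big[\ln\frac pg+a\ln^+\frac gq\Big]\ge a\,\mathbb E_P[f\ln L]+\mathbb E_P\Big[\omega\ln\frac pg\Big]\ge a\,\mathbb E_P[f\ln L]-\mathbb E_P\Big[\omega\ln\frac\omega{\mathbb E_P\omega}\Big].$$
The second step is Gibbs' inequality for the density $\omega p/\mathbb E_P\omega$. Since $\omega\ge1-a$, Taylor's theorem bounds the last expectation by $\mathrm{Var}_P(\omega)/(2(1-a))$. Therefore
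$$J(a,0)\ge\Delta^2\Big(\mathbb E[X\chi(X)]-\frac{\mathbb E[\chi(X)^2]}{2(1-a)}\Big).$$

Take $a=\sqrt{\Delta/m}\to0$, so that $ma=\sqrt{m\Delta}$ and $\kappa=1/(2\sqrt{m\Delta})$.

If $m\Delta\to0$, then $\kappa\to\infty$ and $ma\to0$. Hence $J(a,0)\sim K$ and $\Gamma(a,0)\sim2/\Delta$.

If $m\Delta\to\infty$, then $\kappa\to0$ and $ma\to\infty$. Hence
$$J(a,0)\ge(1-o(1))\Delta^2\kappa\,\mathbb E|X|=(1-o(1))\frac{a\Delta}{\sqrt{2\pi}},$$
and $\Gamma(a,0)\le\Delta(1+ma)/J(a,0)\le(1+o(1))\sqrt{2\pi}\,m$. These upper bounds match the lower bounds. $\square$
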